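# Simultaneous Optimization for Concave Costs: A Tight Bound for Every Linear System

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing a solution of a real linear system $Ax=b$, with no sign or capacity constraints, when the cost of $x$ is $\sum_e c_e f(|x_e|)$. The positive weights $c_e$ are known. The function $f$ is only known to be concave and non-decreasing, with $f(0)=0$. We want one solution that is close to optimal for all such $f$ at once. For single-sink flows this is the aggregation problem of Goel and Estrin, for which Goel and Post obtained a constant ratio.

We determine the best worst-case ratio for every nonzero matrix, up to an absolute constant. Let $\kappa$ be the circuit imbalance of $A$, the largest ratio between the magnitudes of two nonzero entries of a support-minimal kernel vector. Some solution is always within a factor $32\sqrt\kappa$ of optimal for every $f$. Conversely, for each $A$, no factor below $\sqrt\kappa$ is valid for all right-hand sides and weights. The size of the system plays no role, and every totally unimodular system has a constant ratio. A ratio of $O(\kappa)$ can be achieved by a basic solution, the analogue of a tree.

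The upper bounds come from deterministic polynomial-time algorithms that merge a given list of solutions into one. They compute a simultaneous approximation whenever the individual rent-or-buy costs can be approximated efficiently, as in graph labeling with concave penalties.

## 1 Introduction

Suppose that $k$ sensors report to one sink, and that a link carrying data from $j$ sensors costs its length times $f(j)$, where $f$ is concave. Goel and Estrin [7] showed that a good routing tree can be built without knowing $f$: one tree is within $1+\log k$ of optimal for every $f$. Goel and Post [9] reduced the factor to a constant.

The same difficulty arises well away from routing. In image restoration, concave penalties range from total variation to the number of discontinuities. In robust regression, they range from the sum of absolute residuals to the number of violated equations. The area of a discrete surface can be measured with or without multiplicity. In each case the feasible set is an affine space and the right penalty is a modeling choice. Both [7] and [9] raise the question of which other problems admit one solution that serves all concave costs. Their arguments use matchings, spanning trees and shortest paths, and these have no evident counterpart in a general linear system.

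We answer the question for all systems of linear equations. The worst-case price of not knowing $f$ is, up to a constant, the square root of a standard condition number of the matrix.

### Problem Definition:

We are given a nonzero real matrix $A$ with columns indexed by $E=\{1,\dots,n\}$, a vector $b$ in its column space, and weights $c_e>0$. A *solution* is any $x\in\mathbb R^n$ with $Ax=b$. It is *basic* if the columns in its support are linearly independent.

Let $\mathcal F$ be the class of concave non-decreasing functions on $[0,\infty)$ with $f(0)=0$; a jump at $0$ is allowed. Write
$$C_x(f)=\sum_{e\in E}c_ef(|x_e|),\qquad C^*(f)=\min_{Ax=b}C_x(f).$$
A solution $x$ is *$\rho$-simultaneous* if $C_x(f)\le\rho\, C^*(f)$ for all $f\in\mathcal F$. Let $\rho(A)$ be the infimum of the numbers $\rho$ such that a $\rho$-simultaneous solution exists for every $b$ and $c$.

Three kinds of functions will recur: the fixed charge $f_{\rm fix}(s)=\mathbf 1[s>0]$, the linear cost $f_{\rm lin}(s)=s$, and the *rent-or-buy* functions $h_M(s)=\min\{s,M\}$ for $M>0$.

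Let $W=\ker A$. A nonzero vector of $W$ is *elementary* if its support is inclusion-minimal, and that support is called a *circuit*. Two vectors of $W$ supported within the same circuit are proportional. The *circuit imbalance* is
$$\kappa=\max\{|g_i/g_j| : g\text{ elementary},\ i,j\in\operatorname{supp}g\},$$
with $\kappa=1$ if $W=\{0\}$. It depends only on $W$. We use three known facts, for the applications only [6, Theorem 3.4, Propositions 3.2 and 3.14]:

- $\kappa=1$ exactly when $W$ is the kernel of a totally unimodular matrix.
- $\kappa\le\Delta$ if $A$ is integral and all its subdeterminants have absolute value at most $\Delta$.
- $W$ and $W^\perp$ have the same circuit imbalance.

### Related Work:

For single-sink flows, Khuller, Raghavachari and Young [13] approximated $f_{\rm fix}$ and $f_{\rm lin}$ together within a constant. Goel and Estrin [7] posed the problem for all of $\mathcal F$ and reduced it to rent-or-buy functions. Goel and Post [9] achieved a ratio of $47.45$ in randomized polynomial time, and $16.95$ existentially. We borrow their idea of keeping only a sequence of rent-or-buy solutions whose buy and rent costs change geometrically.

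Versions with unknown or online demands appear in [10, 11]. Goel and Meyerson [8] treat the different problem of convex costs and concave profits. We know of no earlier simultaneous guarantee for all of $\mathcal F$ outside network design.

Circuit imbalances have been studied mainly in linear programming, where they control proximity bounds and running times [4, 6].

Several of our steps have precedents elsewhere. Our splitting lemma is a form of what interpolation theory calls $K$-closedness. Pisier [15, Propositions 0.1 and 1.11] showed that this property is equivalent to simultaneous approximation in two norms, and we reuse his argument in Theorem 3.10. Our telescoping sum resembles the one in the fundamental lemma of interpolation [2]. Moving along kernel vectors until a coordinate freezes is standard in rounding [1]. Section 4 uses the hole-filling iteration of Widman [17].

### Our Results:

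Our main result, Theorem 3.8, is that every nonzero real matrix satisfies
$$\sqrt\kappa\;\le\;\rho(A)\;\le\;32\sqrt\kappa .$$
Thus a family of matrices admits constant simultaneous approximation, for all right-hand sides and weights, if and only if its circuit imbalances are bounded.

The upper bound follows from a stronger statement, Theorem 3.7. Any finite list of solutions can be merged into one solution whose cost, under every $f\in\mathcal F$, is $O(\sqrt\kappa)$ times the best cost on the list. For rational data the merge takes deterministic polynomial time. The key step separates a kernel vector into a sparse kernel vector and a kernel vector of small norm, losing only $O(\sqrt\kappa)$ in each. The algorithm is given in Section 2 and analyzed in Section 3.

Section 4 shows that the merged solution can be made basic, with ratio $O(\kappa)$. It also shows that each instance has one function in $\mathcal F$ all of whose optimal solutions are $O(\kappa)$-simultaneous. For basic solutions we do not know whether this dependence on $\kappa$ is best possible. For single-sink flows we recover the theorem of Goel and Post, with a worse constant. Section 5 gives applications to labeling, regression and discrete surfaces.

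The merge does not optimize a fixed $f$, so computing a simultaneous solution requires an approximation algorithm for rent-or-buy costs. Some such assumption is needed. Even for $\kappa=1$, the cost $f_{\rm fix}$ includes minimizing the number of violated equations of the form $\phi_u-\phi_v=p_{uv}$. That problem is Unique-Games-hard to approximate within any constant [14].

## 2 The Split-and-Merge Algorithm

The algorithm takes a parameter $\lambda\ge\sqrt\kappa$. Appendix A explains how to proceed when no bound on $\kappa$ is known. We assume $b\ne0$, since otherwise $x=0$ is optimal for every $f$.

Write $c(U)=\sum_{e\in U}c_e$ and $\|v\|=\sum_ec_e|v_e|$. Let $v_U$ agree with $v$ on $U$ and vanish elsewhere. We say that $v$ *fits the budget* $(B,R)$ if there is a set $U$ with
$$c(U)\le B\qquad\text{and}\qquad\|v_{E\setminus U}\|\le R.$$
One may think of $U$ as bought and of the other coordinates as rented. Taking unions of bought sets shows that if $v$ fits $(B,R)$ and $v'$ fits $(B',R')$, then $v\pm v'$ fits $(B+B',R+R')$.

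**Splitting.** The input is a vector $z\in W$ that fits $(B,R)$ through a set $U$. The output is a vector $y\in W$. If $R=0$, return $z$. If $B=0$, return $0$. Otherwise set
$$L=\frac{2R}{\lambda B},\qquad \Lambda=\frac{2\lambda^2R}{B},\qquad y=z.$$
A coordinate outside $U$ is *heavy* if $|y_e|\ge L$ holds now or held at some earlier time. The other coordinates outside $U$ are *light*. Define
$$\Psi(y)=\sum_{e\in U}c_e\frac{(y_e-z_e)^2}{\Lambda}+\sum_{e\text{ heavy}}c_e\Big(|y_e|+\frac L2\Big)+\sum_{e\text{ light}}c_e\Big(2|y_e|-\frac{y_e^2}{2L}\Big).$$
While the light coordinates in $\operatorname{supp}y$ have total weight greater than $2\lambda B$, perform two steps:

1. *The Circuit Step:* Find an elementary vector $g$ whose support $C\subseteq\operatorname{supp}y$ satisfies $c(C\cap\text{light})>2\lambda\, c(C\cap U)$.
2. *The Pushing Step:* Let $I$ be the largest interval around $0$ on which no coordinate of $y+tg$ changes sign and no light coordinate exceeds $L$ in absolute value. Replace $y$ by $y+tg$, where $t$ is an endpoint of $I$ with the smaller value of $\Psi$.

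Then return $y$.

**Merging.** The input is a finite nonempty list of solutions.

1. *The Ladder Step:* For every listed $u$ and every set of the form $U=\{e:|u_e|\ge M\}$ with $M>0$, record the budget $(c(U),\|u_{E\setminus U}\|)$. Round each nonzero entry up to a power of two, allowing negative exponents. Keep one copy of each coordinatewise minimal pair. Call the remaining pairs $(B_1,R_1),\dots,(B_J,R_J)$, in decreasing order of $B_j$. Let $u^j$ be a listed solution that produced $(B_j,R_j)$.
2. *The Splitting Step:* For $1\le j<J$, split $z^j=u^{j+1}-u^j$ with budget $(\frac32B_j,\frac32R_{j+1})$, obtaining $y^j$.
3. *The Output Step:* Return $x=u^1+\sum_{j=1}^{J-1}y^j$.

We call the sequence of pairs the *ladder*. By minimality and rounding,
$$B_{j+1}\le B_j/2\qquad\text{and}\qquad R_j\le R_{j+1}/2. \tag{1}$$
So $z^j$ does fit the budget used in step 2. The recorded sets include $\operatorname{supp}u$ and $\emptyset$, so $R_1=0$ and $B_J=0$. Since $b\neq0$, we have $J\ge2$. Since each $y^j$ lies in $W$, the output is a solution.

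## 3 Analysis

Section 3.1 collects three elementary lemmas. Section 3.2 analyzes splitting, which is the only place where $\kappa$ enters the upper bound. Section 3.3 proves the main result, and Section 3.4 draws two consequences.

### 3.1 Preliminaries

The first lemma is the reduction to rent-or-buy functions from [7, 9].

**Lemma 3.1** *If $C_x(h_M)\le\rho\, C_u(h_M)$ for all $M>0$, then $C_x(f)\le\rho\, C_u(f)$ for all $f\in\mathcal F$.*

**Proof:** Let $M_1<\dots<M_p$ be the nonzero values among the $|x_e|$ and $|u_e|$, and let $M_0=0$. Let $a_q$ be the slope of the chord of $f$ over $[M_{q-1},M_q]$, and let $a_{p+1}=0$. These slopes are non-increasing. At each of $M_0,\dots,M_p$, the function $f$ equals the non-negative combination $\sum_{q=1}^p(a_q-a_{q+1})h_{M_q}$. ■

**Lemma 3.2** *For every solution $x$ and every $f\in\mathcal F$, there is a basic solution $x'$ with $C_{x'}(f)\le C_x(f)$.*

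**Proof:** If $x$ is not basic, take an elementary $g$ with $\operatorname{supp}g\subseteq\operatorname{supp}x$. The values of $t$ for which no coordinate of $x+tg$ changes sign form a segment or a half-line. On it, $C_{x+tg}(f)$ is concave and non-negative, so it is minimized at a finite endpoint. The support is smaller there. Repeat at most $n$ times. ■

There are finitely many basic solutions, so the minimum defining $C^*(f)$ is attained by one of them.

Let $W_S$ be the space of vectors of $W$ supported within $S$. Call $S$ *cyclic* if no coordinate in $S$ vanishes identically on $W_S$. The support of any vector of $W$ is cyclic. The next lemma is the dual form of the folklore fact that a matroid without coloops has an even fractional cover by circuits; for graphs, compare [16].

**Lemma 3.3** *Let $S$ be cyclic, and let $w_e$ be real numbers with $w(S)=\sum_{e\in S}w_e>0$. Then some circuit $C\subseteq S$ has $w(C)>0$.*

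**Proof:** We use induction on $\dim W_S$. If the dimension is one, then $S$ is a circuit.

Otherwise, put two elements of $S$ in the same class if their coordinate functionals are proportional on $W_S$. There are at least two classes. A class $K$ of least $w$-weight therefore has $w(K)\le w(S)/2$, and so $w(S\setminus K)>0$.

The space $W_{S\setminus K}$ is the hyperplane of $W_S$ on which the functionals of $K$ vanish. No functional from another class vanishes on this hyperplane. Hence $S\setminus K$ is cyclic, and induction applies. ■

### 3.2 Splitting a kernel vector

The potential $\Psi$ is convex in the coordinates of $U$ and concave in the light coordinates. The circuit step selects a direction in which the concave part dominates.

**Lemma 3.4** *Suppose $B,R>0$. Both steps of the splitting loop can always be carried out, the loop ends after at most $2n$ rounds, and $\Psi\le2R$ throughout.*

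**Proof:** On $S=\operatorname{supp}y$, put $w_e=c_e$ for light $e$, $w_e=-2\lambda c_e$ for $e\in U$, and $w_e=0$ for heavy $e$. The loop condition and $c(U)\le B$ give $w(S)>0$. Lemma 3.3 then supplies the required circuit $C$.

This circuit contains a light coordinate, so $I$ is bounded. All coordinates of $y$ on $C$ are nonzero, and the light ones are below $L$ in absolute value, so $0$ is interior to $I$. At either endpoint, some coordinate becomes zero or some light coordinate becomes heavy. Zero coordinates never move again, and heavy coordinates stay heavy. There are therefore at most $2n$ rounds.

Initially the terms of $U$ vanish and every other term is at most $2c_e|z_e|$, so $\Psi\le2R$. When a light coordinate reaches $L$, its light and heavy terms both equal $\frac32c_eL$. Relabeling it does not change $\Psi$.

It remains to consider a push. Scale $g$ so that $1\le|g_e|\le\kappa\le\lambda^2$ on $C$. No sign changes on $I$, so $\Psi(y+tg)$ is a polynomial of degree at most two in $t$ there. The coefficient of $t^2$ is
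$$\sum_{e\in C\cap U}\frac{c_eg_e^2}{\Lambda}-\sum_{e\in C\cap\text{light}}\frac{c_eg_e^2}{2L}
\;\le\;\frac{\lambda^4c(C\cap U)}{\Lambda}-\frac{c(C\cap\text{light})}{2L}
\;=\;\frac{\lambda B}{4R}\Big(2\lambda\, c(C\cap U)-c(C\cap\text{light})\Big).$$
This is negative by the choice of $C$. Thus $\Psi$ is concave on $I$, and its value at the better endpoint is at most its value at $t=0$. ■

**Lemma 3.5** *If $z\in W$ fits $(B,R)$, then splitting returns $y\in W$ with*
$$c(\operatorname{supp}y)\le5\lambda B\qquad\text{and}\qquad\|z-y\|\le5\lambda R.$$

**Proof:** The cases $R=0$ and $B=0$ are immediate. Otherwise every term of $\Psi$ is non-negative, and their sum is at most $2R$.

Each heavy coordinate contributes at least $c_eL/2$, so the heavy coordinates weigh at most $4R/L=2\lambda B$. At termination the nonzero light coordinates also weigh at most $2\lambda B$. Adding $U$ gives $c(\operatorname{supp}y)\le(1+4\lambda)B$.

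Each coordinate outside $U$ contributes at least $c_e|y_e|$. Hence $\|y_{E\setminus U}\|\le2R$ and $\|(z-y)_{E\setminus U}\|\le3R$. On $U$, the Cauchy–Schwarz inequality gives
$$\|(z-y)_U\|\le\Big(c(U)\sum_{e\in U}c_e(y_e-z_e)^2\Big)^{1/2}\le\sqrt{2BR\Lambda}=2\lambda R.$$
So $\|z-y\|\le(3+2\lambda)R$. Both bounds now follow from $\lambda\ge1$. ■

### 3.3 Merging and the value of $\rho(A)$

It is enough to respect the budgets on the ladder.

**Lemma 3.6** *If $x$ fits $(\beta B_j,\beta R_j)$ for every $j$, then $C_x(f)\le2\beta\, C_u(f)$ for every listed $u$ and every $f\in\mathcal F$.*

**Proof:** Fix $u$ and $M$. The budget $(B,R)$ recorded for $U=\{e:|u_e|\ge M\}$ satisfies $C_u(h_M)=MB+R$. By construction, some $j$ has $B_j\le2B$ and $R_j\le2R$. Any vector that fits $(B',R')$ costs at most $MB'+R'$ under $h_M$. Therefore
$$C_x(h_M)\le\beta(MB_j+R_j)\le2\beta\, C_u(h_M).$$
Apply Lemma 3.1. ■

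**Theorem 3.7** *Let $\lambda\ge\sqrt\kappa$. The merged solution $x$ satisfies $C_x(f)\le32\lambda\, C_u(f)$ for every listed $u$ and every $f\in\mathcal F$. For rational data and rational $\lambda$, it is computed in deterministic polynomial time.*

**Proof:** Put $\sigma=5\lambda$. By Lemma 3.5,
$$c(\operatorname{supp}y^j)\le\tfrac32\sigma B_j\qquad\text{and}\qquad\|z^j-y^j\|\le\tfrac32\sigma R_{j+1}.$$
Fix $i$. Since $u^i=u^1+\sum_{j<i}z^j$, we have
$$x=u^i+\sum_{j\ge i}y^j-\sum_{j<i}(z^j-y^j). \tag{2}$$
By (1), the first sum has support of weight at most $3\sigma B_i$, and the second has norm at most $3\sigma R_i$. Hence $x$ fits $((1+3\sigma)B_i,(1+3\sigma)R_i)$. Lemma 3.6 gives the ratio $2(1+3\sigma)\le32\lambda$. The running time is treated in Appendix A. ■

Identity (2) explains why the number of levels does not matter. Seen from level $i$, the corrections at later levels are cheap to buy and the corrections at earlier levels are cheap to rent. We can now prove the main result.

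**Theorem 3.8** *Every nonzero real matrix $A$ satisfies $\sqrt\kappa\le\rho(A)\le32\sqrt\kappa$. For every $b$ and $c$ there is a $32\sqrt\kappa$-simultaneous solution. The lower bound holds even if only $f_{\rm fix}$ and $f_{\rm lin}$ are considered.*

**Proof:** For the upper bound, merge the list of all basic solutions with $\lambda=\sqrt\kappa$. By Lemma 3.2, this list contains an optimum for every $f$.

The lower bound is trivial if $\kappa=1$. Otherwise choose an elementary $g$, with support $C$, and indices $i,j$ such that $g_j=1$ and $|g_i|=\kappa$. Let $d$ be the $j$-th unit vector and let $b=Ad$. For $\varepsilon>0$, set
$$c_i=1,\qquad c_e=\varepsilon\ \text{ for }e\in C\setminus\{i,j\},\qquad c_e=\sqrt\kappa\ \text{ for all other }e.$$
The solution $d$ shows that $C^*(f_{\rm lin})\le\sqrt\kappa$. The solution $d-g$ shows that $C^*(f_{\rm fix})\le1+n\varepsilon$.

Let $x$ be any solution. If $x$ is nonzero at $j$ or anywhere outside $C$, then $C_x(f_{\rm fix})\ge\sqrt\kappa$. Otherwise $x-d$ is a kernel vector supported within $C$ whose $j$-th coordinate is $-1$. Then $x=d-g$, so $C_x(f_{\rm lin})\ge\kappa$. In both cases one of the two ratios is at least $\sqrt\kappa/(1+n\varepsilon)$. Let $\varepsilon\to0$. ■

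The upper bound fails if we require $x\ge0$, even when $\kappa=1$. Take a directed network with $k$ unit sources, a hub and a sink. Each source has an arc of weight $1$ to the sink and an arc of weight $1/\sqrt k$ to the hub. The hub has an arc of weight $\sqrt k$ to the sink. The optima for $f_{\rm fix}$ and $f_{\rm lin}$ are at most $2\sqrt k$ and $k$. If $m$ sources use their direct arcs, the two costs are at least $m$ and $(k-m)\sqrt k$. One of the ratios is then at least $\sqrt k/3$.

### 3.4 Two consequences

**Corollary 3.9** *Let the data and $\lambda\ge\sqrt\kappa$ be rational. Suppose that an $\alpha$-approximate solution for $h_M$ can be computed in polynomial time whenever $M$ is a power of two. Then a $64\alpha\lambda$-simultaneous solution can be computed in polynomial time.*

**Proof:** Choose integers $P\le Q$ such that every nonzero entry of every basic solution has absolute value in $[2^P,2^Q]$. By Cramer's rule, $|P|$ and $|Q|$ can be taken polynomial in the input size. For $M=2^P,2^{P+1},\dots,2^Q$, compute an $\alpha$-approximation for $h_M$, and make it basic using Lemma 3.2.

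For every real $M>0$, this list contains a $2\alpha$-approximation for $h_M$. Inside the range, this is because $h_{M'}\le h_M\le2h_{M'}$ whenever $M'\le M\le2M'$. Outside the range, the costs of all basic solutions under $h_M$ are a fixed multiple of their costs at the nearer end of the range.

The merged solution is therefore a $64\alpha\lambda$-approximation for every $h_M$. Apply Lemma 3.1 with $u$ optimal for $f$. ■

The quantity $\rho(A)$ is a worst case over weights. Even with the weights fixed, the two extreme functions determine the answer up to a constant.

**Theorem 3.10** *Fix $A$ and $c$. Suppose that for every $b$ some solution is within a factor $\gamma$ of optimal for both $f_{\rm fix}$ and $f_{\rm lin}$. Then for every $b$ there is a $(6\gamma+8)$-simultaneous solution.*

**Proof:** Let $z\in W$ fit $(B,R)$ through $U$. Both $z_U$ and $-z_{E\setminus U}$ solve the system with right-hand side $Az_U$. By hypothesis, that system has a solution $v$ with $c(\operatorname{supp}v)\le\gamma B$ and $\|v\|\le\gamma R$.

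Then $y=z_U-v$ lies in $W$, and it satisfies $c(\operatorname{supp}y)\le(1+\gamma)B$ and $\|z-y\|\le(1+\gamma)R$. Use this in place of Lemma 3.5 and merge all basic solutions. The proof of Theorem 3.7 applies with $\sigma=1+\gamma$. ■

## 4 Basic Solutions

The merged solution need not be basic. Lemma 3.2 makes it basic without harm to one chosen function, but possibly with great harm to others. We now construct one function that protects all the others.

Fix a list and its ladder. For $s>0$ let
$$f_j(s)=\min\{1/B_j,\ s/R_j\},$$
where division by zero gives $+\infty$, and let $f_j(0)=0$. Each $f_j$ lies in $\mathcal F$, and so does $f^\star=\sum_{j=1}^J f_j$. Write $r_j(v)=C_v(f_j)$. We use four immediate properties:

- $r_j(v\pm v')\le r_j(v)+r_j(v')$.
- $r_j(v)\le c(\operatorname{supp}v)/B_j$ if $j<J$, and $r_j(v)\le\|v\|/R_j$ if $j>1$.
- If $v$ fits $(\beta B_j,\beta R_j)$, then $r_j(v)\le2\beta$.
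- Every $v$ fits $(r_j(v)B_j,\ r_j(v)R_j)$. To see this, buy the nonzero coordinates at which the minimum defining $f_j$ is attained by $1/B_j$.

Our task is to bound $\max_jr_j(x)$, although $C_x(f^\star)$ is the *sum* of the $r_j(x)$. The next lemma shows that a bad range of levels can be replaced at a cost depending only on its length and its two ends.

**Lemma 4.1** *Let $x$ be a solution. Write $r_j=r_j(x)$ for $1\le j\le J$, and $r_j=0$ for all other integers $j$. Let $0\le p<q\le J+1$ with $\ell=q-p-1\ge1$. Using fewer than $J$ splittings, one can find a solution $x'$ with*
$$C_{x'}(f^\star)\le C_x(f^\star)-\sum_{p<i<q}r_i+42\lambda\ell+20\lambda(r_p+r_q).$$

**Proof:** For $p<j<q$, put $v^j=u^j$ and $\beta_j=1$. For the other $j\in\{1,\dots,J\}$, put $v^j=x$ and $\beta_j=r_j$. In both cases $v^j$ fits $(\beta_jB_j,\beta_jR_j)$.

For $1\le j<J$, let $z^j=v^{j+1}-v^j$. This vector is zero unless $p\le j<q$; outside that range, set $y^j=0$ and $\sigma_j=0$. Inside it, $z^j$ fits $((\beta_j+\beta_{j+1})B_j,\ (\beta_j+\beta_{j+1})R_{j+1})$. Lemma 3.5 then gives $y^j\in W$ with
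$$c(\operatorname{supp}y^j)\le\sigma_jB_j,\qquad\|z^j-y^j\|\le\sigma_jR_{j+1},\qquad\text{where }\sigma_j=5\lambda(\beta_j+\beta_{j+1}).$$
Note that $\sum_j\sigma_j\le5\lambda(2\ell+r_p+r_q)$.

Let $x'=v^1+\sum_jy^j$. Identity (2) holds with $x'$ and $v^i$ in place of $x$ and $u^i$. Therefore
$$r_i(x')\le r_i(v^i)+\sum_{j\ge i}\sigma_j\frac{B_j}{B_i}+\sum_{j<i}\sigma_j\frac{R_{j+1}}{R_i}.$$
Sum over $i$. By (1), each $\sigma_j$ receives a total coefficient of at most $4$. Also $r_i(v^i)\le2$ for $p<i<q$, and $r_i(v^i)=r_i$ otherwise. Thus
$$C_{x'}(f^\star)\le C_x(f^\star)-\sum_{p<i<q}r_i+2\ell+20\lambda(2\ell+r_p+r_q),$$
and the lemma follows from $\lambda\ge1$. ■

Call $x$ *stable* if, for all $p,q$ as in Lemma 4.1,
$$\sum_{p<i<q}r_i\le43\lambda(q-p-1)+20\lambda(r_p+r_q). \tag{3}$$
If $x$ is not stable, Lemma 4.1 lowers its cost under $f^\star$ by more than $\lambda$.

**Lemma 4.2** *A stable solution has $r_i\le1763\lambda^2$ for every $i$.*

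**Proof:** Fix $i\in\{1,\dots,J\}$ and let $S_t=\sum_{|j-i|\le t}r_j$. Apply (3) with $p=\max\{i-t-1,0\}$ and $q=\min\{i+t+1,J+1\}$. This gives
$$S_t\le43\lambda(2t+1)+20\lambda(S_{t+1}-S_t).$$
Put $D=20\lambda$ and $\eta=D/(D+1)$. Rearranging,
$$S_t\le\eta\Big(S_{t+1}+\tfrac{43}{20}(2t+1)\Big).$$
The sequence $S_t$ is bounded, so iterating from $t=0$ yields
$$r_i=S_0\le\frac{43}{20}\sum_{t\ge0}(2t+1)\eta^{t+1}=\frac{43}{20}D(2D+1)\le1763\lambda^2.\qquad■$$

**Theorem 4.3** *Let $\lambda\ge\sqrt\kappa$. For every finite nonempty list of solutions there is a basic solution $x$ with $C_x(f)\le3526\lambda^2\,C_u(f)$ for every listed $u$ and every $f\in\mathcal F$. For rational data and rational $\lambda$, it is computed in deterministic polynomial time.*

*Moreover, every instance has a function $f^\star\in\mathcal F$ all of whose optimal solutions are $3526\kappa$-simultaneous. In particular, every instance has a basic $3526\kappa$-simultaneous solution.*

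**Proof:** The merged solution fits $(16\lambda B_j,16\lambda R_j)$ for every $j$, so it costs at most $32\lambda J$ under $f^\star$. Make it basic by applying Lemma 3.2 to $f^\star$.

While the current solution is not stable, apply Lemma 4.1 to a pair violating (3), and then apply Lemma 3.2 again. Each round saves more than $\lambda$, so there are at most $32J$ rounds. The final solution is basic and stable. By Lemma 4.2 it fits $(1763\lambda^2B_j,1763\lambda^2R_j)$ for every $j$, and Lemma 3.6 gives the ratio.

For the second statement, take the list of all basic solutions and $\lambda=\sqrt\kappa$. Every optimal solution for $f^\star$ is stable, so the same two lemmas apply to it. By Lemma 3.2, some such optimum is basic. ■

Applying Theorem 4.3 to the list in Corollary 3.9 gives a basic $O(\alpha\lambda^2)$-simultaneous solution in polynomial time, under the assumptions of that corollary.

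## 5 Applications

The results depend only on the affine space of solutions. They apply equally to a space given as $x^0+W$, where a point is basic if its support contains no circuit of $W$.

**Aggregation trees.** Orient a graph arbitrarily and let $A$ be its incidence matrix, so that $\kappa=1$. Give each source unit supply and let the sink absorb all of it. A basic solution is then the flow of an aggregation tree. Theorem 4.3 thus contains the constant bound of [9], with a larger constant.

**Labeling with concave penalties.** We are given a connected graph with positive rational edge weights and a nonempty set of terminals, each with a prescribed label in $\{1,\dots,k\}$. We must label the other vertices, paying $\sum_{uv}c_{uv}f(|\phi_u-\phi_v|)$. Image denoising, with the same penalty on the data and smoothness terms, is a special case: attach to each pixel a terminal carrying its observed intensity.

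**Corollary 5.1** *A randomized algorithm, running in time polynomial in $k$ and the input size, finds with high probability one labeling by $\{1,\dots,k\}$ that is within an absolute constant factor of optimal for every $f\in\mathcal F$.*

**Proof:** Allow real labels. The edge differences form an affine space $x^0+W$. Here $W$ is the image of the edge–vertex incidence matrix with the terminal columns deleted. Thus $W^\perp$ is the kernel of a totally unimodular matrix, and $\kappa=1$.

A basic point uses only terminal labels. Otherwise some maximal connected set of equally labeled vertices contains no terminal. Shifting its label would give a nonzero vector of $W$ supported within the support of the point. By Lemma 3.2, allowing real labels therefore does not change any optimum. Also, the nonzero entries of basic points have absolute values in $[1,k]$.

The problem for $h_M$ with $M=1,2,4,\dots$ is metric labeling with a truncated linear metric. This has constant-factor approximation algorithms running in time polynomial in $k$ and the input size [3, 12]; a randomized one is repeated to boost its success probability. Form the list of Corollary 3.9 and apply Theorem 4.3. ■

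**Robust regression.** Let $X$ be an integer matrix whose subdeterminants have absolute value at most $\Delta$, and let $p$ be any real data vector. The residuals $X\phi-p$ form an affine space with $W^\perp=\ker X^{\mathsf T}$, so $\kappa\le\Delta$. By Theorem 3.8, there exists one real estimate $\phi$ that is within $32\sqrt\Delta$ of optimal for every loss in $\mathcal F$.

**Discrete surfaces.** Take a finite triangulation of a compact orientable $d$-manifold, with positive weights on its $(d-1)$-simplices. Its boundary matrix $\partial_d$ is totally unimodular [5, Theorem 4.1]. For an integral $(d-1)$-chain $x^0$, the space $x^0+\operatorname{im}\partial_d$ therefore has $\kappa=1$. By total unimodularity, its basic points are integral and differ from $x^0$ by integral boundaries.

Theorem 4.3 shows that there exists one integral chain homologous to $x^0$ that is within an absolute constant of optimal for every $f\in\mathcal F$. It nearly minimizes both area counted with multiplicity and area counted without it.

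## 6 Open Problems

We have determined the worst-case simultaneous ratio of every linear system to within a factor of $32$. Some questions remain:

1. For basic solutions, the ratio lies between $\sqrt\kappa$ and $O(\kappa)$. Is $O(\sqrt\kappa)$ achievable?
2. What is the supremum of $\rho(A)/\sqrt\kappa$? We have not optimized our constants.
3. For an integer matrix that is not totally unimodular, what governs the ratio when all solutions must be integral?
4. The example after Theorem 3.8 shows that $\kappa$ does not control the ratio under the constraint $x\ge0$. Is there another condition number that does?

## A Running time, and merging when $\kappa$ is unknown

Suppose that $A$, $b$, $c$, $\lambda$ and the $N$ listed solutions are rational. The ladder has at most $N(n+1)$ entries. Each splitting takes at most $2n$ rounds. In each round, the proof of Lemma 3.3 finds the circuit with at most $n$ recursive steps of Gaussian elimination.

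The numbers involved stay short. By Cramer's rule, every elementary vector can be scaled to an integer vector $g$ of length polynomial in the size of $A$. In particular, $\log\kappa$ is polynomially bounded. A push uses $t=(a-y_e)/g_e$ for some coordinate $e$ and some $a\in\{0,L,-L\}$. It therefore multiplies a common denominator of $y$ and $L$ by at most $|g_e|$. It also changes each coordinate by at most $\kappa L$. So the encoding length grows additively, by a polynomial amount per round.

The same reasoning applies to Lemma 3.2, which the algorithms invoke only for $h_M$ and $f^\star$. In Theorem 4.3, each of the at most $32J$ rounds starts from a basic solution. Its length is polynomial in the size of $A$ and $b$, so lengths do not accumulate across rounds.

Finally, the assumption $\lambda\ge\sqrt\kappa$ is used only to show that a push does not increase $\Psi$. Splitting terminates in polynomial time for every $\lambda\ge1$, and the two inequalities of Lemma 3.5 can be checked directly. If $\kappa$ is unknown, start with $\lambda=1$, and restart with $\lambda$ doubled whenever a check fails. This ends after polynomially many restarts, with $\lambda<2\sqrt\kappa$. Theorems 3.7 and 4.3 then hold with ratios $64\sqrt\kappa$ and $O(\kappa)$, respectively.
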